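# Stationarity Breaks the $\sqrt{\tau T}$ Barrier for High-Probability Regret in Adversarial Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $d$-dimensional linear contextual bandits whose loss vectors are fixed by an oblivious adversary and whose finite action sets form a stationary $\beta$-mixing process of unknown law. With mixing time $\tau$, the loss of a fixed policy over $T$ rounds can fluctuate by $\sqrt{\tau T}$, and existing high-probability bounds for efficient algorithms multiply $\sqrt T$ by a power of $\tau$. We remove this factor. Given an upper bound $\tau$ on the mixing time, a polynomial-time algorithm has regret $\tilde O(d^3\sqrt T+d^5\tau)$ with probability at least $1-\delta$. This holds against any fixed policy, linear or not, and against the best linear policy in hindsight. For fixed $d$ and $\delta\le 1/(2T)$, the rate $\sqrt T+\tau$ is optimal up to logarithmic factors. Stationarity cannot be weakened to identical marginals: regret $\Omega(\sqrt{\tau T})$ against some fixed policy then occurs with constant probability. The proof shows that a fixed loss sequence can cause large fluctuations along a stationary process only if it has large Fourier coefficients. Such losses are predictable, and the learner gains more by predicting them than it loses to the fluctuations.

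## 1 Introduction

In a contextual bandit, a learner sees side information, takes an action, and learns the loss of that action alone. Side information is often dependent over time. Visitors to a website arrive in sessions, and market conditions persist for many decisions.

When the losses follow one fixed linear model, dependence causes no difficulty, because optimistic algorithms accept arbitrary contexts [Abbasi-Yadkori et al., 2011]. In the *adversarial* model of Neu and Olkhovskaya [2020], the loss vector changes arbitrarily, and efficient algorithms rely on the randomness of the contexts. For i.i.d. contexts of unknown law, Liu et al. [2023] and Van Erven et al. [2025] obtain expected regret $\mathrm{poly}(d)\sqrt T$, up to logarithms, in polynomial time. Phoelich et al. [2026] prove the high-probability bound $\tilde O(d^3\sqrt{T\log K})$ for $K$ actions and ask how far independence can be relaxed. For a stationary Markov chain with mixing time $\tau$, their bound is $\tilde O(\tau^2d^3\sqrt{T\log K})$.

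One might expect the right rate to be $\sqrt{\tau T}$. Interleaving about $\tau$ separate i.i.d. learners attains it, and the comparator's own loss can deviate from its mean by that much. To do better with high probability, a learner has to keep up with the lucky runs of a policy that it does not know.

**Main Contributions** We show that this is possible for stationary contexts and an oblivious adversary.

- A polynomial-time algorithm, given a mixing time $\tau$, has regret $\tilde O(d^3\sqrt T+d^5\tau)$ with high probability (Theorem 1 and Corollary 2). It thus retains the i.i.d. bound of Phoelich et al. for every $\tau\le\sqrt T/d^2$, and in that range it need not know $\tau$.
- Exponential mixing is unnecessary. At fixed confidence, the $\sqrt T$ rate holds whenever the mixing coefficients decay like $1/k$.
- The additive term $\tau$ is necessary, up to logarithms, when $\delta\le1/(2T)$ (Theorem 3).
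- With identical marginals and independent blocks of length $\tau$, but without stationarity, the regret against a fixed policy can be $\Omega(\sqrt{\tau T})$ (Theorem 4).

**Approach** Theorem 4 shows that independence between distant rounds cannot explain the result by itself. We also use invariance under time shifts. It bounds the variance of any policy's loss on a block by the largest squared Fourier coefficient of the losses on that block. A large coefficient also lets a regression with sinusoidal features predict the losses, and the learner turns these predictions into negative regret. If the total variance is $V$ and blocks have length $L$, fluctuations cost about $\sqrt V$ while prediction earns about $V/L$. The net cost is at most of order $L$, whatever $V$ is. Restarting the regression in every block costs about $T/L$.

**Related Work** We use the reduction to mean actions of Hanna et al. [2023] and Van Erven et al. [2025]. For Markov contexts and a *fixed* loss vector, Buyukkalayci et al. [2026] obtain an additive mixing term in expectation when the stationary law is known. Their high-probability bounds contain $\sqrt{\tau T}$, which they attribute to the fluctuations above. EXP4.P [Beygelzimer et al., 2011] accepts arbitrary contexts, but needs a net of policies of size exponential in $d$.

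Several components of our algorithm are borrowed. Cancelling comparator-dependent errors through a self-concordant barrier follows Lee et al. [2020], Liu et al. [2024] and Liu et al. [2026]. Our probes adapt the coordinate descent of Agarwal et al. [2014] to the log-determinant design of Foster et al. [2020]. Negative regret has been used to pay for restarts [Bubeck et al., 2017, Fokkema et al., 2024] and for exploration [Qian and Wei, 2026]. The variance bound is a finite form of a classical spectral inequality. The new step is to use that inequality to make negative regret pay for dependence among the contexts.

## 2 Main Results

### 2.1 General Setting

Let $T\ge2$. Loss vectors $\theta_1,\dots,\theta_T\in\mathbb R^d$ with $\|\theta_t\|\le\sqrt d$ are fixed in advance. In round $t$ the learner sees a set $\mathcal A_t$ of at most $K$ vectors in the unit ball $\mathbb B$, plays $a_t\in\mathcal A_t$, and observes $\ell_t=\langle a_t,\theta_t\rangle$. Almost surely, all actions in $\mathcal A_t$ have loss in $[0,1]$.

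A policy is a measurable map with $\pi(\mathcal A)\in\mathrm{conv}(\mathcal A)$, and
$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\langle a_t-\pi(\mathcal A_t),\theta_t\rangle .$$
The linear policies are $\pi_\phi(\mathcal A)=\arg\min_{a\in\mathcal A}\langle a,\phi\rangle$. Ties are always broken lexicographically.

### 2.2 Stationary, Mixing Contexts

Assume that $(\mathcal A_t)_{t\ge1}$ is strictly stationary, with unknown marginal $Q$. Then $\pi^*=\pi_{\sum_t\theta_t}$ minimizes the expected cumulative loss. Moreover, $Q$-almost every action set has losses in $[0,1]$ under *every* $\theta_t$. The mixing coefficients are
$$\beta(k)=\sup_t\ \mathbb E\sup_{B\in\sigma(\mathcal A_s:\,s\ge t+k)}\big|\Pr(B\mid\mathcal A_1,\dots,\mathcal A_t)-\Pr(B)\big| .$$
Throughout, $\iota=C_0\ln(2dT/\delta)$ for a sufficiently large absolute constant $C_0$. Constants hidden by $O(\cdot)$ in the proofs do not depend on $C_0$. The notation $\tilde O$ hides powers of $\iota$.

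**Theorem 1.** *Let the contexts be stationary, let $\delta\in(0,1)$ and $L\in\{1,\dots,T\}$, and fix any policy $g$. With probability at least $1-\delta-T\beta(L)/L$, the algorithm of Section 3 satisfies*
$$\mathrm{Reg}_T(g)\le 3d^5\iota^{14}L+d\iota\,T/L .$$
*If $\iota$ is replaced by $C_0\ln(2dKT/\delta)$ in the algorithm and in the bound, the same statement holds for $\sup_\phi\mathrm{Reg}_T(\pi_\phi)$. The algorithm uses $\mathrm{poly}(d,K,T,\ln(1/\delta))$ arithmetic operations.*

Call an integer $\tau\ge1$ a *mixing time* if $\beta(\tau)\le\delta\tau/(2T)$. Every larger integer is then a mixing time too.

**Corollary 2.** *Let $\tau$ be a mixing time and $L_0=\lceil\sqrt T/d^2\rceil$. For either comparator in Theorem 1, each of the following holds with probability at least $1-\delta$.*

*(a) With $L=\min\{T,\max\{\tau,L_0\}\}$, the regret is $\tilde O(d^3\sqrt T+d^5\tau)$.*

*(b) With $L=L_0$, which requires no knowledge of the process, the regret is $\tilde O(d^3\sqrt T)$ if $\tau\le L_0$, and at most $d^4\tau^2$ otherwise.*

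*Proof.* Apply Theorem 1 with $\delta/2$. In the cases $\tau>L$ and $\sqrt T<d^2$, use $\mathrm{Reg}_T\le T$ instead. □

For a stationary Markov chain with the usual total variation mixing time $t_{\rm mix}$, or any function of such a chain, one can take $\tau=t_{\rm mix}\lceil\log_2(2T/\delta)\rceil$. If $\beta(k)\le\beta_0k^{-a}$, one can take $\tau=\lceil(2\beta_0T/\delta)^{1/(1+a)}\rceil$, which is $O(\sqrt T)$ for $a\ge1$ and fixed $\beta_0,\delta$.

### 2.3 Limits of the Guarantee

The next two results hold with $d=3$ and $K=2$, for all $n$ above an absolute constant, and without any restriction on running time. They are proved in Appendix D.

**Theorem 3.** *Let $T>2n$. For every algorithm there are losses and a stationary Markov context process with $\beta(k)\le(3/4)^{\lfloor k/n\rfloor}$ such that $\mathrm{Reg}_T(\pi^*)\ge n/5$ with probability at least $1/(4n)$.*

This process has a mixing time $O(n\ln(T/\delta))$. Combined with the $\Omega(\sqrt T)$ bound for two-armed bandits [Auer et al., 2002], this shows that $\sqrt T+\tau$ is optimal up to logarithms for fixed $d\ge3$ and $\delta\le1/(2T)$.

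**Theorem 4.** *Let $T$ be a multiple of $2n$. For every algorithm there are losses, a context process with identical marginals and $\beta(n)=0$, and a possibly nonlinear policy $g$ of minimum expected loss, such that $\mathrm{Reg}_T(g)\ge\sqrt{nT}/20$ with probability at least $1/20$.*

## 3 Algorithm

In each round the learner draws two policies and flips a biased coin between them. The distribution of the pair changes rarely and controls the regret over long periods. The bias changes every round and exploits predictable losses.

### 3.1 Algorithm description

Split the rounds into $2\lfloor T/(2L)\rfloor$ blocks of length $L$, and play arbitrarily in the remaining rounds. Two separate learners handle the odd and the even blocks. We describe one of them and number only its own blocks.

The learner plays arbitrarily in its first block. For $N=1,2,4,\dots$, it runs a fresh *epoch* on blocks $N+1,\dots,2N$, stopping early if its blocks run out. Let $\widehat{\mathbb E}$ be the average over the first contexts of blocks $1,\dots,N$. The parameters of the epoch are
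$$\zeta=\frac1{dT},\quad r=d^4\iota^9L,\quad \eta=\frac1{\iota^3r},\quad \gamma=\frac1{d\iota^5},\quad \alpha=\frac1{8\iota^2r},\quad p=\frac1{d\iota^3},\quad \lambda=\frac{d^2\iota^2}N .$$
Define $\widehat\Psi(\pi)=\widehat{\mathbb E}\,\pi(\mathcal A)$, the polytope $\widehat\Omega=\{\widehat\Psi(\pi):\pi\text{ a policy}\}$, and the convex body $\Omega=\widehat\Omega+\zeta\mathbb B$.

The *grid* consists of the multiples of $\zeta/d$ of absolute value at most $2d\iota/\zeta$. Rounding to the grid is entrywise, and changes a vector or matrix in its range by at most $\zeta/2$ in norm. Let $\mathcal G_1$ contain the policies $\pi_\psi$ for grid vectors $\psi$. Let $\mathcal G$ contain these and, for grid vectors $\psi$ and grid matrices $M$, the policies
$$\pi_{\psi,M}(\mathcal A)=\arg\max_{a\in\mathcal A}\ \big\{(a-\pi_\psi(\mathcal A))^\top M(a-\pi_\psi(\mathcal A))-\langle\psi,a\rangle\big\}.$$
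Then $\ln|\mathcal G_1|=O(d\iota)$ and $\ln|\mathcal G|=O(d^2\iota)$. The lemmas of this section are proved in Appendix A.

### 3.2 Drawing a Pair of Policies

The learner's state is a vector $\phi$ with $\|\phi\|\le d\iota/\zeta$. Let $q$ be the density on $\Omega$ proportional to $e^{-\langle\phi,x\rangle}$, with mean $\mu$ and covariance $\Sigma$. The learner computes a matrix $S$ with $(1-\zeta)S\preceq\Sigma\preceq(1+\zeta)S$. Points of $\Omega$ are turned into policies as follows.

**Lemma 5.** *For each $x\in\Omega$ one can compute a distribution $\rho_x$ on $\mathcal G_1$ with $\|\mathbb E_{\pi\sim\rho_x}\widehat\Psi(\pi)-x\|\le7\zeta$.*

We also need to explore the second moments of unknown comparators. Let $\psi$ be the rounding of $\phi$, let $b=\pi_\psi$, and put
$$\mathrm{gap}(\pi)=\langle\psi,\widehat\Psi(\pi)-\widehat\Psi(b)\rangle\ge0 .$$
Starting from $W=\lambda I$, repeat these steps:

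1. Round $W^{-1}$ to $M$. Put $h=\pi_{\psi,M}$ and $s=\widehat{\mathbb E}\|h-b\|^2_{W^{-1}}$.
2. If $s\le d\iota$, stop. Otherwise record the *probe* $(h,s)$ and add $\widehat{\mathbb E}(h-b)(h-b)^\top/s$ to $W$.

**Lemma 6.** *The loop records $m\le d\iota$ probes $(h_k,s_k)$, each with $\mathrm{gap}(h_k)\le s_k+2$. For the final $W$ and every policy $\pi$,*
$$\widehat{\mathbb E}\|\pi-b\|^2_{W^{-1}}\le d\iota+2+\mathrm{gap}(\pi).$$

Put $\omega_k=p/s_k$ and $\omega=\sum_k\omega_k\le p$. The *design* is the following distribution of a triple $(\pi,\pi',z)$.

- With probability $\omega_k$, it is $(h_k,b,0)$.
- With probability $1-\omega$, draw $x,x'\sim q$ independently, then $\pi\sim\rho_x$ and $\pi'\sim\rho_{x'}$, and put $z=S^{-1/2}(x-x')/(1-\omega)$.

### 3.3 Predicting Losses within a Block

Index the rounds of block $j$ by $t=1,\dots,L$. Let $\mathcal C$ contain the sequences $\cos(\pi kt/L)$ and $\sin(\pi kt/L)$ for $0\le k<2L$, and write
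$$\Theta_j(c)=\sum_{t\in\text{block }j}c_t\theta_t\qquad(c\in\mathcal C).$$

**Lemma 7.** *There is an efficient forecaster that sees $v_t\in\mathbb B$, predicts $\hat y_t\in[-2,2]$, and then sees $\tilde y_t\in[-2,2]$, with the following guarantee on every block. For all $c\in\mathcal C$ and $\|\vartheta\|\le\sqrt d$, with $y_t^\circ=c_t\langle v_t,\vartheta\rangle$,*
$$\sum_t\big(2\hat y_t\tilde y_t-\hat y_t^2\big)\ge\sum_t\big(2y^\circ_t\tilde y_t-(y^\circ_t)^2\big)-d\iota .$$

### 3.4 One Epoch

**Algorithm 1.** Start with $\phi=0$, and repeat until the epoch ends.

1. Compute the design for $\phi$. Set $Y=0\in\mathbb R^d$ and $U=0$.
2. While $U<r$ and $\|Y\|<\iota r$, play the next block. At its start, restart the forecaster and add $2d\iota$ to $U$. In each round $t$:
   - Draw $(\pi_t,\pi_t',z_t)$ from the design. Give $v_t=\frac12(\pi_t(\mathcal A_t)-\pi_t'(\mathcal A_t))$ to the forecaster and receive $\hat y_t$.
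   - Set $w_t=\hat y_t/8+\mathrm{clip}_{[-1/4,1/4]}(\alpha\langle Y,z_t\rangle)$.
   - Draw a sign $\sigma_t$ with $\Pr(\sigma_t=1)=(1-w_t)/2$. Play $\pi_t(\mathcal A_t)$ if $\sigma_t=1$, and $\pi'_t(\mathcal A_t)$ otherwise.
   - Give $\tilde y_t=\sigma_t\ell_t/(1-\sigma_tw_t)$ to the forecaster. Add $z_t\tilde y_t$ to $Y$, and add $2\hat y_t\tilde y_t-\hat y_t^2$ to $U$.
3. Set $\phi\leftarrow(1-\gamma)\phi+\eta S^{-1/2}Y$. If now $\|\phi\|>d\iota/\zeta$, reset $\phi$ to $0$.

One pass through these steps is a *phase*. A phase is *complete* if it ends with $U\ge r$ or $\|Y\|\ge\iota r$. Only the last phase of an epoch can be incomplete, and in the analysis we perform step 3 for it as well.

Since $|w_t|\le1/2$, we have $|\tilde y_t|\le2$. Averaging over $\sigma_t$ alone gives
$$\mathbb E_{\sigma_t}\tilde y_t=\langle v_t,\theta_t\rangle,\qquad \mathbb E_{\sigma_t}[\ell_t+w_t\tilde y_t]=\tfrac12\langle\pi_t(\mathcal A_t)+\pi_t'(\mathcal A_t),\theta_t\rangle. \tag{1}$$
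Thus $\sum_tw_t\tilde y_t$ measures what the learner gains by biasing the coin.

## 4 Analysis

### 4.1 General regret bound

We first treat the blocks of one learner as independent copies of $(\mathcal A_1,\dots,\mathcal A_L)$.

**Lemma 8.** *Suppose the blocks are independent, and fix a set $\Pi$ of policies with $\ln|\Pi|\le d\iota$. With probability at least $1-\delta/(10T)$, the regret in an epoch of $n$ blocks is at most $2d^5\iota^{13}L+d\iota n$ against every $g\in\Pi$.*

*Proof of Theorem 1.* Each learner has $n_0\le T/(2L)$ blocks, separated by $L$ rounds. Making them independent changes the probability of any event by at most $n_0\beta(L)$ [Yu, 1994]. The learners share no data, so we may do this for each of them, at a total cost $T\beta(L)/L$ in probability.

There are at most $\min\{\iota,T\}$ epochs in total, and at most $4L$ rounds are played arbitrarily. Lemma 8 therefore gives regret at most $2d^5\iota^{14}L+d\iota T/L+4L$ against $\Pi$. Taking $\Pi=\{g\}$ proves the first claim.

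For the second claim, the actions of $\pi_\phi$ on $T$ contexts are determined by the signs of at most $TK^2/2$ linear forms in $\phi$. Linear policies therefore have at most $(TK^2+1)^d\le e^{d\iota/4}$ behaviours on these contexts. For one learner, draw $n_0$ independent ghost blocks, and let $\Pi$ contain one linear policy for each behaviour on them.

Now swap each real block with its ghost with probability $1/2$, which preserves the joint law. If two behaviours disagree on $k$ of the $2n_0$ blocks, all $k$ become real with probability at most $2^{-k}$. Hence, except with probability $e^{d\iota/2}2^{-d\iota}\le\delta/10$, every linear policy agrees with a member of $\Pi$ outside $d\iota$ real blocks. This adds at most $d\iota L$ regret per learner.

Appendix C bounds the running time, at a further cost $\delta/10$ in probability. □

### 4.2 Fluctuations force predictability

The following lemma is where shift invariance enters.

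**Lemma 9.** *Let $f$ be a bounded map from action sets to $\mathbb R^d$, and let $H\succ0$. For every block $j$,*
$$\mathbb E\Big(\sum_{t\in\text{block }j}\langle f(\mathcal A_t),\theta_t\rangle\Big)^2\le4\max_{c\in\mathcal C}\|\Theta_j(c)\|_H^2\ \mathbb E_Q\|f\|^2_{H^{-1}} .$$

*Proof.* Label the losses of the block $\theta_1,\dots,\theta_L$. Take $2L$ consecutive contexts of the stationary process, put $f_u=f(\mathcal A_u)$, and read indices modulo $2L$. Let $X_s=\sum_{t=1}^L\langle f_{t+s},\theta_t\rangle$. For $0\le s<L$ no index wraps around, so $X_s$ has the law of the sum in the lemma. The discrete Fourier transforms satisfy
$$\hat X(k)=\hat f(k)^\top\sum_{t=1}^Le^{i\pi kt/L}\theta_t .$$
The real and imaginary parts of the last sum have the form $\Theta_j(c)$. By Cauchy–Schwarz and Parseval,
$$\sum_{s=0}^{2L-1}X_s^2\le2\max_c\|\Theta_j(c)\|^2_H\sum_{u=1}^{2L}\|f_u\|^2_{H^{-1}} .$$
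Keep the first $L$ terms on the left and take expectations. □

For a phase $J$ with $n_J$ blocks, write $t\in J$ for its rounds and $j\in J$ for its blocks. Define
$$\Theta_J=\sum_{t\in J}\theta_t,\qquad V_J(H)=\sum_{j\in J}\max_c\|\Theta_j(c)\|_H^2,\qquad \mathrm{disc}_J(f)=\sum_{t\in J}\langle f(\mathcal A_t)-\widehat{\mathbb E}f,\theta_t\rangle .$$
Let $\mathbb E_{\rm des}$ denote the average over a fresh draw from the design of the phase, with all contexts held fixed. Put
$$\bar\pi=\tfrac12\mathbb E_{\rm des}[\pi+\pi'],\qquad H_J=\tfrac14\,\mathbb E_{\rm des}\mathbb E_Q(\pi-\pi')(\pi-\pi')^\top .$$
Below, $U$ and $Y$ are the values at the end of the phase, and $Y_t$ is the value just before round $t$.

**Lemma 10.** *Under the assumptions of Lemma 8, the following hold in every phase $J$ with probability at least $1-\delta/(10T)$.*

*(a) For $f=\pi-\pi'$ with $\pi,\pi'\in\mathcal G\cup\Pi$, and every $H\succ0$,*
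$$|\mathrm{disc}_J(f)|=O\Big(\sqrt{\kappa\,V_J(H)\,\mathbb E_Q\|f\|^2_{H^{-1}}}+\kappa L\Big).$$
*Here $\kappa=d\iota$ if $\pi,\pi'\in\mathcal G_1$, and $\kappa=d^2\iota$ in general.*

*(b) For the same $f$,*
$$\tfrac12(\mathbb E_Qff^\top+\lambda I)\preceq\widehat{\mathbb E}ff^\top+\lambda I\preceq2(\mathbb E_Qff^\top+\lambda I).$$

*(c) $V_J(H_J)\le2LU+84\iota L^2$.*

*(d) In every round, $\|z_t\|_\infty\le\iota$ and $|\langle Y_t,z_t\rangle|\le\iota\|Y_t\|$.*

*(e) Both of the following are $O(\sqrt{d\iota Ln_J}+\sqrt d\,\iota)$:*
$$\Big|\sum_{t\in J}\big(\ell_t+w_t\tilde y_t-\langle\bar\pi(\mathcal A_t),\theta_t\rangle\big)\Big|,\qquad \Big\|Y-\tfrac12\mathbb E_{\rm des}\Big[z\sum_{t\in J}\langle\pi(\mathcal A_t)-\pi'(\mathcal A_t),\theta_t\rangle\Big]\Big\| .$$

The proof is in Appendix B. Part (a) bounds the effect of dependence by $V_J$. Part (c) bounds $V_J$ by the observed success $U$ of the forecaster.

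### 4.3 Proof of Lemma 8

We use the potential $\Gamma_u(\phi)=\ln\int_\Omega e^{-\langle\phi,x-u\rangle}dx$, whose properties are proved in Appendix A.

**Lemma 11.** *For $u\in\Omega$:*

*(i) $\|\phi\|_\Sigma\le\sqrt d$ and $\langle\phi,\mu-u\rangle\le d$.*

*(ii) $\|u-\mu\|_{\Sigma^{-1}}\le4d+2\langle\phi,u-\mu\rangle$.*

*(iii) If $\|\Delta\|_\Sigma\le1/2$, then $\Gamma_u(\phi+\Delta)\le\Gamma_u(\phi)+\langle u-\mu,\Delta\rangle+\|\Delta\|_\Sigma^2$.*

*(iv) If $u\in\widehat\Omega$, then $\Gamma_u(\phi)-\Gamma_u(0)\ge\zeta\|\phi\|/2-d\ln(4/\zeta)$ for all $\phi\in\mathbb R^d$.*

Work on the event of Lemma 10. The rest of the argument is deterministic. Fix $g\in\Pi$ and a phase $J$, and put
$$u=\widehat\Psi(g),\qquad D=2d\iota+\langle\phi,u-\mu\rangle,\qquad \varepsilon=d\iota^{3/2}\sqrt{Lr}=\frac r{d\iota^3}.$$
By Lemma 11, $D\ge d\iota$ and $\|u-\mu\|_{\Sigma^{-1}}\le2D$.

**Step 1: the size of a phase.** By Lemma 7 with $\vartheta=0$, each block increases $U$ by at least $d\iota$. It increases $U$ by at most $2d\iota+4L\le r$. Hence $d\iota n_J\le U\le2r$, and both quantities in (e) are $O(\sqrt{Lr})$. By (d), a block changes $Y$ by at most $2\sqrt d\,\iota L$, so $\|Y\|\le2\iota r$ throughout the phase.

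Let $H=H_J+\lambda I$. Using (c), $\|\Theta_j(c)\|\le\sqrt dL$ and $n_J\le N$,
$$V_J(H)\le4Lr+84\iota L^2+\lambda dL^2n_J=O(Lr). \tag{2}$$

**Step 2: the gain from the coin.** By (d) and Step 1, $|\alpha\langle Y_t,z_t\rangle|\le1/4$, so clipping has no effect. Therefore
$$\begin{aligned}\sum_{t\in J}w_t\tilde y_t&=\frac18\sum_{t\in J}\hat y_t\tilde y_t+\frac\alpha2\Big(\|Y\|^2-\sum_{t\in J}\|z_t\tilde y_t\|^2\Big)\\ &\ge\frac{U-2d\iota n_J}{16}+\frac{\|Y\|^2}{16\iota^2r}-\frac{dLn_J}{4r}\\ &\ge\frac r{16}\mathbb I\{J\text{ complete}\}-d\iota n_J .\end{aligned}\tag{3}$$

**Step 3: estimating the losses.** Let $\widehat\Theta=S^{-1/2}Y$. Condition a draw from the design on $(x,x')$. By Lemma 5 and $\zeta\|\Theta_J\|\le1$, the mean of $\sum_{t\in J}\langle\pi(\mathcal A_t)-\pi'(\mathcal A_t),\theta_t\rangle$ is $\langle x-x',\Theta_J\rangle+e(x,x')$, where
$$|e(x,x')|\le14+\mathbb E_{\rm des}\big[|\mathrm{disc}_J(\pi-\pi')|\ \big|\ x,x'\big].$$
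These policies lie in $\mathcal G_1$, and
$$\mathbb E_{\rm des}\mathbb E_Q\|\pi-\pi'\|^2_{H^{-1}}=4\,\mathrm{tr}(H^{-1}H_J)\le4d .$$
Since $\omega\le1/2$, part (a) and (2) give $(\mathbb E_{x,x'}e^2)^{1/2}=O(d\sqrt{\iota Lr})=O(\varepsilon)$.

The vector subtracted from $Y$ in (e) equals
$$S^{-1/2}\Sigma\,\Theta_J+\tfrac12\mathbb E_{x,x'}\big[S^{-1/2}(x-x')\,e(x,x')\big].$$
The first term is within $\zeta\|\Theta_J\|_S=O(1)$ of $S^{1/2}\Theta_J$. The second has norm $O(\varepsilon)$ by Cauchy–Schwarz, because $S^{-1/2}(x-x')$ has second moment at most $3I$. It follows that
$$\|\widehat\Theta-\Theta_J\|_\Sigma=O(\varepsilon),\qquad \|\widehat\Theta\|_\Sigma+\|\Theta_J\|_\Sigma=O(\iota r). \tag{4}$$

**Step 4: the fluctuation of any policy.** The design contains the pair $(h_k,b)$ with probability $p/s_k$. By (b),
$$H\succeq\lambda I+\frac18\sum_k\omega_k\big(\widehat{\mathbb E}(h_k-b)(h_k-b)^\top-\lambda I\big)\succeq\frac p8W .$$
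For $\pi\in\mathcal G\cup\Pi$, part (b), the bound $W\succeq\lambda I$ and Lemma 6 now give
$$\mathbb E_Q\|\pi-b\|^2_{H^{-1}}\le\frac8p\big(2\widehat{\mathbb E}\|\pi-b\|^2_{W^{-1}}+d\big)=O\big(d\iota^3(d\iota+\mathrm{gap}(\pi))\big).$$
Insert this and (2) into (a), and use $\sqrt y\le y/\sqrt{d\iota}$ for $y\ge d\iota$. We obtain
$$|\mathrm{disc}_J(\pi-b)|=O\big(\varepsilon\,(d\iota+\mathrm{gap}(\pi))\big). \tag{5}$$

**Step 5: passing to mean actions.** We have $-d\iota-1\le\langle\phi,\mu-\widehat\Psi(b)\rangle\le d$. The upper bound is Lemma 11(i). The lower bound holds because $\mu$ is within $\zeta$ of $\widehat\Omega$, $\zeta\|\phi\|\le d\iota$, and $\widehat\Psi(b)$ minimizes $\langle\psi,\cdot\rangle$ on $\widehat\Omega$ with $\|\psi-\phi\|\le\zeta/2$. Consequently, for every policy $\pi$,
$$\big|\mathrm{gap}(\pi)-\langle\phi,\widehat\Psi(\pi)-\mu\rangle\big|\le2d\iota. \tag{6}$$
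In particular, $\mathrm{gap}(g)\le D$. By (6) and Lemmas 5 and 6,
$$\mathrm{gap}(\bar\pi)\le9d\iota+\sum_k\omega_k(s_k+2)\le10d\iota .$$
Both $\mathrm{gap}$ and $\mathrm{disc}_J$ are affine. Averaging (5) over the design, and applying it to $g$, gives $|\mathrm{disc}_J(\bar\pi-g)|=O(\varepsilon D)$.

Next, $\widehat\Psi(\bar\pi)-\mu$ is the sum of a vector of Euclidean norm at most $7\zeta$ and
$$\sum_k\omega_k\big(\tfrac12\widehat\Psi(h_k)+\tfrac12\widehat\Psi(b)-\mu\big).$$
By (6), Lemma 11(ii) and $s_k>d\iota$, the $k$th bracket has $\Sigma^{-1}$-norm $O(s_k)$. The displayed sum therefore has $\Sigma^{-1}$-norm $O(pm)=O(\iota^{-2})$. Using (4) twice,
$$\begin{aligned}\sum_{t\in J}\langle\bar\pi(\mathcal A_t)-g(\mathcal A_t),\theta_t\rangle&\le\langle\mu-u,\Theta_J\rangle+O(\varepsilon D+r/\iota)\\&\le\langle\mu-u,\widehat\Theta\rangle+O(\varepsilon D+r/\iota).\end{aligned}\tag{7}$$

**Step 6: the potential.** The update is $\Delta=\eta\widehat\Theta-\gamma\phi$. By (4) and Lemma 11(i), $\|\Delta\|_\Sigma=O(\iota^{-2})\le1/2$, and so $\|\Delta\|^2_\Sigma/\eta=O(r/\iota)$.

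Let $\phi'$ be the next state. By Lemma 11(iv) and $\ln(4/\zeta)\le\iota/2$, a reset can only decrease $\Gamma_u$. Since $\gamma/\eta=\iota\varepsilon$ and $\langle\phi,u-\mu\rangle=D-2d\iota$, Lemma 11(iii) yields
$$\langle\mu-u,\widehat\Theta\rangle\le\frac{\Gamma_u(\phi)-\Gamma_u(\phi')}\eta-\iota\varepsilon D+O(r/\iota). \tag{8}$$

**Combining terms.** By (e), (3), (7) and (8), the regret against $g$ in phase $J$ is at most
$$\frac{\Gamma_u(\phi)-\Gamma_u(\phi')}\eta+d\iota n_J+\big(O(1)-\iota\big)\varepsilon D+O(r/\iota)-\frac r{16}\mathbb I\{J\text{ complete}\}.$$
For large $C_0$, the third term is negative and the fourth is at most $r/16$. Every complete phase thus pays for its own errors. The potentials telescope to at most $d\iota$ by Lemma 11(iv). The regret of the epoch is at most
$$d\iota/\eta+d\iota n+r/16\le2d^5\iota^{13}L+d\iota n. \qquad\square$$

## 5 Conclusion

For stationary mixing contexts and an oblivious adversary, the optimal high-confidence regret is $\sqrt T+\tau$ up to logarithms and powers of $d$, and it is attainable in polynomial time. We do not claim that the powers of $d$ are optimal, and we do not treat drifting marginals. When $\tau>\sqrt T/d^2$, our linear dependence on $\tau$ requires an upper bound on it as input, and it would be useful to remove this requirement.

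## A Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 5

For a unit vector $w$ with rounding $\tilde w$, we have $\langle w,\widehat\Psi(\pi_{\tilde w})-x\rangle\le2\zeta$. Indeed, $x$ is within $\zeta$ of $\widehat\Omega$, this set has diameter at most 2, and $\widehat\Psi(\pi_{\tilde w})$ minimizes $\langle\tilde w,\cdot\rangle$ on it.

Start from $e_0=0$. Let $\pi_i$ be this policy for $w=e_{i-1}/\|e_{i-1}\|$, with $w$ arbitrary if $e_{i-1}=0$. Put $e_i=e_{i-1}+\widehat\Psi(\pi_i)-x$. Then
$$\|e_i\|^2\le\|e_{i-1}\|^2+4\zeta\|e_{i-1}\|+9 .$$
Hence $R=\max_{i\le k}\|e_i\|$ satisfies $R^2\le4\zeta kR+9k$, so $R\le4\zeta k+3\sqrt k$. Take $k=\zeta^{-2}$, and let $\rho_x$ be uniform on $\pi_1,\dots,\pi_k$. □

### A.2 Proof of Lemma 6

Since $\|W^{-1}\|\le1/\lambda\le T$, the matrix $W^{-1}$ is in the range of the grid. Rounding it changes each quadratic form $\|a-b(\mathcal A)\|^2_{W^{-1}}$ by at most $2\zeta\le1$. Thus, at every context,
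$$\|a-b\|^2_{W^{-1}}-\langle\psi,a-b\rangle\le\|h-b\|^2_{W^{-1}}-\langle\psi,h-b\rangle+2 .$$
This holds for $a\in\mathcal A$, and by convexity for $a\in\mathrm{conv}(\mathcal A)$. Apply $\widehat{\mathbb E}$. The choice $a=b(\mathcal A)$ gives $\mathrm{gap}(h)\le s+2$. The choice $a=\pi(\mathcal A)$ in the last iteration gives the final claim.

For $X\succeq0$ we have $\det(I+X)\ge1+\mathrm{tr}X$, so each probe at least doubles $\det W$. After $m$ probes, $W\preceq(\lambda+4m)I$. Hence $2^m\le(1+4mT)^d$, which fails at $m=\lfloor d\iota\rfloor$ for large $C_0$. □

### A.3 Proof of Lemma 7

For each $c\in\mathcal C$, run the Vovk–Azoury–Warmuth forecaster on the features $c_tv_t$. Its square-loss regret against $\vartheta$ is at most $\|\vartheta\|^2+4d\ln(1+L/d)$ [Cesa-Bianchi and Lugosi, 2006, Theorem 11.8]. Clipping its predictions to $[-2,2]$ cannot increase its loss.

The square loss is $1/32$-exp-concave on this interval. Exponential weights therefore combines these forecasters with additional regret at most $32\ln(4L)$ [ibid., Section 3.3]. The total regret is at most $d\iota$. Expanding the squares gives the claim. □

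### A.4 Proof of Lemma 11

The function $\Lambda(w)=\ln\int_\Omega e^{\langle w,x\rangle}dx$ is self-concordant, and its conjugate $F$ is a $d$-self-concordant barrier for $\Omega$ [Bubeck and Eldan, 2015, Chewi, 2023]. Here $\nabla F(\mu)=-\phi$ and $\nabla^2F(\mu)=\Sigma^{-1}$. We use three standard inequalities [Nesterov, 2004, Theorems 4.2.4, 4.1.7 and 4.1.8]. For interior points $y$ and $\varrho=\|y-\mu\|_{\Sigma^{-1}}$,
$$\langle\nabla F(y),u-y\rangle\le d,\qquad\langle\nabla F(y)-\nabla F(\mu),y-\mu\rangle\ge\frac{\varrho^2}{1+\varrho}.$$
The third says that the first-order Taylor remainder of $\Lambda$, for a step of local norm $s<1$, is at most $-s-\ln(1-s)$.

Part (i) consists of the definition of the barrier parameter and the first inequality at $y=\mu$. Part (iii) follows from the third inequality, since $-s-\ln(1-s)\le s^2$ for $s\le1/2$.

For (ii), let $R=\|u-\mu\|_{\Sigma^{-1}}$. If $R\le2$, the claim follows from (i). Otherwise take $y=\mu+(u-\mu)/R$. The first inequality gives $\langle\nabla F(y),u-\mu\rangle\le2d$. The second gives $\langle\nabla F(y)+\phi,u-\mu\rangle\ge R/2$. Together they prove (ii).

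For (iv) with $\phi\ne0$, the body $\Omega$ contains the ball of radius $\zeta/2$ around $u-\zeta\phi/(2\|\phi\|)$. Jensen's inequality on this ball gives
$$\Gamma_u(\phi)\ge\ln\mathrm{vol}(\tfrac\zeta2\mathbb B)+\zeta\|\phi\|/2 .$$
Finally, $\Gamma_u(0)\le\ln\mathrm{vol}(2\mathbb B)$. □

## B Proof of Lemma 10

We prove each concentration bound for a deterministic run of consecutive blocks and take a union bound over at most $T^2$ runs. This covers the random phases. The total failure probability will be $\mathrm{poly}(dT)e^{-\Omega(\iota)}$, which is at most $\delta/(10T)$ for large $C_0$.

**Part (a).** Write
$$\mathrm{disc}_J(f)=\sum_{t\in J}\langle f(\mathcal A_t)-\mathbb E_Qf,\theta_t\rangle+\langle\mathbb E_Qf-\widehat{\mathbb E}f,\Theta_J\rangle ,$$
and let $\mathcal V=\inf_{H\succ0}V_J(H)\,\mathbb E_Q\|f\|^2_{H^{-1}}$, which is deterministic.

The first term is a sum of independent centred block variables bounded by $2L$. By Lemma 9, its variance is at most $4\mathcal V$.

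The second term is a sum of $N$ independent centred variables bounded by $2Ln_J/N\le2L$. The constant sequence belongs to $\mathcal C$, so $\|\Theta_J\|_H^2\le n_JV_J(H)$. The variance is therefore at most
$$\mathbb E_Q\langle f,\Theta_J\rangle^2/N\le n_J\mathcal V/N\le\mathcal V .$$
Apply Bernstein's inequality to both terms, with a union bound over the $e^{O(\kappa)}$ pairs of policies.

**Part (b).** This is immediate if $\lambda\ge4$. Otherwise let $B=\mathbb E_Qff^\top+\lambda I$. The $N$ independent positive semidefinite matrices $B^{-1/2}(ff^\top+\lambda I)B^{-1/2}$ have mean $I$ and norm at most $8/\lambda$. By the matrix Chernoff bound [Tropp, 2012], their average lies between $I/2$ and $2I$, except with probability $2de^{-\Omega(N\lambda)}$. Since $N\lambda=d^2\iota^2$, we can take a union bound over all pairs.

**Part (c).** Let $\mathbb E_j$ condition on everything before block $j$, including the design used in that block. Let $H_j$ be the matrix $H_J$ of this design. Choose $c$ to maximize $\|\Theta_j(c)\|_{H_j}$, and put
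$$y_t^\circ=c_t\langle v_t,\Theta_j(c)\rangle/L,\qquad G_j=\sum_{t\in\text{block }j}\big(2y_t^\circ\tilde y_t-(y_t^\circ)^2\big).$$
By Lemma 7, $G_j$ is at most the increase of $U$ during the block.

Each context of the block has conditional law $Q$ and is independent of the pair drawn for it. Hence $\mathbb E_jv_tv_t^\top=H_j$. With $\nu_j=\|\Theta_j(c)\|_{H_j}^2/L$, equation (1) gives
$$\mathbb E_j\sum_ty_t^\circ\tilde y_t=\nu_j,\qquad \mathbb E_j\sum_t(y_t^\circ)^2\le\nu_j,\qquad\text{so}\qquad\mathbb E_jG_j\ge\nu_j .$$
Almost surely $|\langle v_t,\theta_s\rangle|\le1/2$ for all $s$, so $|y_t^\circ|\le1/2$. Thus $|G_j|\le4.5\sum_t|y_t^\circ|\le3L$. By Cauchy–Schwarz, $\mathbb E_jG_j^2\le21L\nu_j$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E_je^{-G_j/(42L)}\le e^{-\nu_j/(84L)} .$$
Multiply over the run and apply Markov's inequality. Except with probability $e^{-\iota}$, we have $\sum_j\nu_j\le2\sum_jG_j+84\iota L$. On a phase, $L\sum_j\nu_j=V_J(H_J)$ and $\sum_jG_j\le U$.

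**Parts (d) and (e).** Condition on all contexts. The design and $Y_t$ are determined before the random draws of round $t$. For a predictable unit vector $w$, the variable $\langle w,z_t\rangle$ is a mixture of zero and a centred log-concave variable of variance $O(1)$. Its tails are therefore bounded by $2e^{-\Omega(s)}$ at level $s$. This proves (d).

By (1), the two expressions in (e) are sums of martingale differences. In the first, the differences are bounded by 2, and Azuma's inequality applies. In the second, each coordinate is conditionally subexponential with parameter $O(1)$, since $|\tilde y_t|\le2$. The martingale Bernstein inequality bounds each coordinate by $O(\sqrt{\iota Ln_J}+\iota)$, except with probability $2e^{-\iota}$. □

## C Computational Efficiency

A policy in $\mathcal G$ is evaluated by enumerating at most $K$ actions. The procedures of Lemmas 5–7 take polynomially many steps.

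Linear optimization over $\Omega$ reduces to optimization over the $N$ sampled action sets and a ball. The body $\Omega$ contains a known ball of radius $\zeta$ and lies in $2\mathbb B$. It therefore has a polynomial-time weak membership oracle [Grötschel et al., 1988].

The density $q$ is log-concave, and its logarithm varies by a polynomially bounded amount. It can be sampled to total variation error $\epsilon$ in time polynomial in $d,K,T,\iota$ and $\ln(1/\epsilon)$ [Lovász and Vempala, 2006]. An empirical covariance from $\mathrm{poly}(d,1/\zeta,\iota)$ samples gives a valid $S$, except with probability $\delta/(20T)$.

Choose $\epsilon$ so that the sampling errors sum to at most $\delta/20$. Except with probability $\delta/10$, the implementation then coincides with the algorithm that we analysed.

## D Impossibility Results

For $x\in[0,1]$, let $\mathcal A(x)$ consist of the two actions $\frac12(1,\sigma,\sigma x)$ with $\sigma=\pm1$. Under the loss vector $(1,\xi/2,0)$, action $\sigma$ has loss $\frac12+\frac{\sigma\xi}4$. In both proofs we choose the instance at random. Averaging then gives a deterministic instance.

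### D.1 Proof of Theorem 3

We embed the binary search construction of Phoelich et al. [2026, Theorem 21] in a stationary chain. Draw independent fair signs $\xi_1,\dots,\xi_n$. Put $x_0=1$ and
$$x_t=\frac12-\sum_{s<t}\xi_s2^{-s-1}\quad(1\le t\le n+1),\qquad x^*=x_{n+1}.$$
These points are distinct, and $x_t-x^*$ has sign $\xi_t$ for $1\le t\le n$. With $\bar\xi=\frac1n\sum_t\xi_t$, set
$$\theta_t=\begin{cases}(1,\ \xi_t/2,\ 0)&t\le n,\\(1,\ -\bar\xi/2,\ 0)&n<t\le2n,\\(1,\ -x^*/2,\ 1/2)&t=2n+1,\\(1,\ 0,\ 0)&t>2n+1.\end{cases}$$
All losses lie in $[1/4,3/4]$. Since $\sum_t\theta_t=(T,-x^*/2,1/2)$, the policy $\pi^*$ plays $\sigma=-\mathrm{sign}(x-x^*)$.

The chain has states $0,\dots,n$ and shows $\mathcal A(x_i)$ in state $i$. It moves deterministically along $1\to2\to\dots\to n\to0$. From state 0 it moves to 1 with probability $1/n$, and otherwise stays. Its stationary law gives mass $1/2$ to state 0 and $1/(2n)$ to each other state. From any state, it is at 0 after $n$ steps with probability at least $(1-1/n)^n\ge1/4$. Doeblin's coupling gives the stated bound on $\beta(k)$.

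Condition on starting in state 1. This event has probability $1/(2n)$ and is independent of the signs. In each round $t\le n$, the policy $\pi^*$ has loss $1/4$, while $\xi_t$ is independent of everything the learner has seen. The regret in these rounds is therefore half of a $\mathrm{Binomial}(n,1/2)$ variable. The later rounds reduce it by at most $(n|\bar\xi|+1)/2$. For large $n$, the total exceeds $n/5$ with conditional probability at least $1/2$. □

### D.2 Proof of Theorem 4

Let $M=100T^2$. The instance is determined by independent fair signs $\xi_1,\dots,\xi_T$ and $\epsilon_1,\dots,\epsilon_M$. Put $\theta_t=(1,\xi_t/2,0)$ for $t\le T/2$. For later rounds put $\theta_t=(1,-\bar\xi/2,0)$, where $\bar\xi$ is the mean of the first $T/2$ signs. Then $\sum_t\theta_t=(T,0,0)$.

Fix $M$ disjoint pairs of points in $[0,1]$. The policy $g$ plays $\epsilon_i$ on the first point of pair $i$, and $-\epsilon_i$ on the second.

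To generate the contexts, draw an independent fair sign $\chi_j$ for each block $j$ of $n$ rounds. In round $t$ of that block, draw a pair uniformly at random and show its point on which $g$ plays $-\chi_j\xi_t$. For every fixed instance, the blocks are independent and each context is uniform on the $2M$ points. Hence $\beta(n)=0$, and every policy has expected loss $T/2$. In particular, $g$ is optimal.

With probability at least $0.99$, no pair is drawn twice. Condition on this event. The signs $\epsilon_i$ then make the contexts independent of $(\xi,\chi)$. The learner's loss in the first half is $T/4$ plus a martingale with increments $\pm1/4$. The second half changes the regret by at most $T|\bar\xi|/4$. By Chebyshev's inequality, both deviations are $O(\sqrt T)$, except with probability $0.02$.

The loss of $g$ in the first half is $\frac T4-\frac n4\sum_{j\le k}\chi_j$, where $k=T/(2n)$. By symmetry and the Paley–Zygmund inequality, $\sum_{j\le k}\chi_j\ge\sqrt k/2$ with probability at least $3/32$. Thus, with probability at least $0.99\,(3/32-0.02)>1/20$,
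$$\mathrm{Reg}_T(g)\ge\sqrt{nT}/12-O(\sqrt T).$$
For large $n$, this is at least $\sqrt{nT}/20$. □
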